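# Third-Order Diagonally Implicit Methods with Positive Weights and Unrestricted Stepsize Ratios in ODE-Constrained Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the restrictions of third-order Peer triplets for optimal control can be removed. The triplets of Lang and Schmitt have four implicit stages, need bounded stepsize ratios and coupled boundary steps, and are not A-stable. We consider schemes that remain stable for all stepsize ratios and have positive weights, a fixed lower triangular stage matrix in the inner steps, and arbitrary linear coupling between steps. In this class, the order of the state and adjoint stage values is at most three. Order three requires two explicit stages. For nodes in $[0,1]$, it also requires at least four implicit stages for A-stability and five for L-stability. These bounds are attained by two flip-symmetric one-step methods with repeated nodes, which need no special boundary steps. For solutions that are smooth in time, we prove third-order convergence on arbitrary grids, uniformly with respect to a constant sectorial stiff part. The estimates hold in the maximum norm for semilinear problems with linear objective, under control uniqueness and a smallness condition. They hold in a discrete $L^2$-norm for linear-quadratic problems, including Dirichlet boundary control.

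## 1 Introduction

In [1], Lang and Schmitt constructed two diagonally implicit Peer triplets for the problem

$$
\begin{aligned}
&\text{minimize } \mathcal C(y(T))\\
&\text{subject to } y'(t)=f(y(t),u(t)),\quad u(t)\in U_{ad},\quad y(0)=y_0,
\end{aligned}\tag{1}
$$

where $y(t)\in\mathbb R^m$ and $U_{ad}\subset\mathbb R^d$ is nonempty, closed and convex. A triplet combines a two-step method for the inner steps with a starting and an end method. Both triplets have four implicit stages and positive weights, and all stage values of state, adjoint and control converge with order three. Below, *order* refers to the stage values in this sense.

Three restrictions remain. The stepsize ratios are confined to $[0.57,2.10]$ and $[0.65,1.80]$, respectively. The stability angles are $61.59^\circ$ and $83.74^\circ$. Finally, the boundary steps are not triangular and are solved by iteration. The subsequent stiff estimates in [3] also require restricted stepsize ratios.

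Runge–Kutta methods have no ratio restriction, and their classical order in optimal control is well understood [5, 6]. However, they may suffer severe order reduction in boundary control [4]. Diagonally implicit methods have stage order at most two [7], and A-stable ones with explicit stages were studied by Cooper and Sayfy [9]. Butcher's three-stage Lobatto method [8] is diagonally implicit and has stage order two together with its discrete adjoint, but its stability function is unbounded. The stiffness-independent estimates for semilinear problems in [11, 12] assume AS-stability, which fails for all the third-order one-step methods relevant here.

We study schemes with positive weights and a fixed triangular stage matrix in the inner steps. The coupling between steps is arbitrary, so the triplets of [1] are included. Our results are as follows.

1. If such a scheme is stable on all grids, its order is at most three, and order three forces an explicit first and last stage. Hence no triplet of the form used in [1] with local order at least three is stable on all grids, whatever its number of stages (Theorem 4.1).
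2. If the order is three and the nodes lie in $[0,1]$, then A-stability on all grids needs four implicit stages and L-stability needs five (Theorem 4.2). Each number exceeds by one the bound given by the classical real-pole barrier [10].
3. Both numbers are attained by one-step methods (Theorem 5.1). Thus all three restrictions can be removed with the four implicit stages used in [1].
4. For solutions smooth in time, these methods keep order three on arbitrary grids, uniformly in a constant sectorial stiff part. We prove this for semilinear problems under assumptions like those of [1, Theorem 6.1], and in a discrete $L^2$-norm for linear-quadratic boundary control (Theorems 6.1 and 6.2).

The price is two explicit stages and larger error constants. We make no claim about computational efficiency, or about stiff parts that depend on time or on the state.

Sections 2 and 3 introduce the schemes and their optimality conditions. The lower bounds are proved in Section 4, the two methods are given in Section 5, and their errors are estimated in Section 6. Section 7 concludes.

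We write $\mathbb 1$ for the vector of ones, $e_i$ for the unit vectors, and $\Pi=(\delta_{i,s+1-j})$ for the flip permutation. Functions of vectors act componentwise, and $\|\cdot\|$ is the Euclidean norm. A coefficient matrix is identified with its Kronecker product with $I_m$.

## 2 Diagonally implicit schemes

Let $0=t_0<\dots<t_{N+1}=T$ be a grid with stepsizes $h_n=t_{n+1}-t_n$ and $H=\max_n h_n$. We fix nodes $c\in\mathbb R^s$, not necessarily distinct, and weights $b_i>0$ with sum one. We set $K=\operatorname{diag}(b_i)$ and $t_{ni}=t_n+c_ih_n$. With $F_n=(f(Y_{ni},U_{ni}))_{i=1}^s$, a *scheme* has the form

$$
Y_n=\mathbb 1\otimes y_0+\sum_{k=0}^n h_kG_{nk}F_k,\qquad
y_h(T)=y_0+\sum_{k=0}^N h_kb^{\mathsf T}F_k. \tag{2}
$$

For $0<n<N$, the matrix $G_{nn}=G=(\gamma_{ij})$ is fixed and lower triangular. Stage $i$ is *implicit* if $\gamma_{ii}\ne0$ and *explicit* otherwise. The boundary matrices $G_{00}$ and $G_{NN}$ are fixed but may be full. The matrices $G_{nk}$ with $k<n$ may depend on the grid in any way. Explicit time dependence in the problem is evaluated at $t_{ni}$.

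A Peer triplet from [1] reads

$$
A_0Y_0=A_0\mathbb 1\otimes y_0+h_0KF_0,\qquad A_nY_n=B_nY_{n-1}+h_nKF_n,\qquad y_h(T)=\mathbb 1^{\mathsf T}A_NY_N,
$$

where $A_n=A$ is nonsingular and lower triangular for $0<n<N$. Its lowest order conditions are $A_n\mathbb 1=B_n\mathbb 1$, $\mathbb 1^{\mathsf T}A_{n-1}=\mathbb 1^{\mathsf T}B_n$ and $\mathbb 1^{\mathsf T}A_0\mathbb 1=1$. They show that the triplet has the form (2) with

$$
G_{nk}=(A_n^{-1}B_n)\cdots(A_{k+1}^{-1}B_{k+1})A_k^{-1}K,\qquad G=A^{-1}K.
$$

A *one-step method* has $G_{nn}=G$ for all $n$ and $G_{nk}=\mathbb 1b^{\mathsf T}$ for $k<n$. This means

$$
Y_n=\mathbb 1\otimes y_n+h_nGF_n,\qquad y_{n+1}=y_n+h_nb^{\mathsf T}F_n. \tag{3}
$$

We call a scheme *stable on all grids* if there is a constant $M$ such that, on every grid of $[0,T]$,

$$
\max\{h_k,h_n\}\,\|G_{nk}\|\le M,\qquad k<n. \tag{4}
$$

This is weaker than uniform zero-stability, which bounds $G_{nk}$ itself.

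For the test equation $y'=\lambda y$, $y_0=1$, we call the scheme *A-stable on all grids* if $|y_h(T)|\le1$ whenever $\operatorname{Re}\lambda\le0$ and the stage equations are uniquely solvable. It is *L-stable on all grids* if, in addition, $y_h(T)\to0$ as $\lambda H\to-\infty$, uniformly in the grid. For one-step methods these are the usual properties of the stability function

$$
R(z)=1+zb^{\mathsf T}\mathcal R(z)\mathbb 1,\qquad \mathcal R(z):=(I-zG)^{-1}. \tag{5}
$$

## 3 First order optimality conditions

With the normal cone $N_U(u)$ of $U_{ad}$ at $u$, the optimality system of (1) consists of the state equation and

$$
p'=-\nabla_yf(y,u)^{\mathsf T}p,\qquad p(T)=\nabla\mathcal C(y(T))^{\mathsf T},\qquad
-\nabla_uf(y,u)^{\mathsf T}p\in N_U(u). \tag{6}
$$

For the discrete problem, we treat $F_{ni}=f(Y_{ni},U_{ni})$ as a constraint with multiplier $h_nb_iP_{ni}$. Put

$$
X^\dagger:=K^{-1}X^{\mathsf T}K,\qquad \Phi_{ni}:=\nabla_yf(Y_{ni},U_{ni})^{\mathsf T}P_{ni},\qquad p_h(T):=\nabla\mathcal C(y_h(T))^{\mathsf T}.
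$$

Differentiating the Lagrangian with respect to $F_k$ and $U_{ni}$ gives

$$
P_k=\mathbb 1\otimes p_h(T)+\sum_{n=k}^Nh_nG_{nk}^\dagger\Phi_n,\qquad
-\nabla_uf(Y_{ni},U_{ni})^{\mathsf T}P_{ni}\in N_U(U_{ni}). \tag{7}
$$

For Peer triplets these are the adjoint stages of [1]. For one-step methods, the first equation becomes

$$
P_n=\mathbb 1\otimes p_{n+1}+h_nG^\dagger\Phi_n,\qquad p_n=p_{n+1}+h_nb^{\mathsf T}\Phi_n,\qquad p_{N+1}=p_h(T). \tag{8}
$$

By (2) and (7), condition (4) only says that a bounded source in one step has a bounded direct effect on every other step, for both state and adjoint.

## 4 Barriers on arbitrary grids

### 4.1 The order

For $j=1,2,3$, consider the equation $y'=jt^{j-1}$, $y(0)=0$, with the objective $\int_0^Tj(T-t)^{j-1}y\,dt$, written in Mayer form. The state is $t^j$ and the adjoint is $(T-t)^j$. Let $\varepsilon_j(H)$ be the supremum of the errors of all $Y_{ni}$ and $P_{ni}$ over all grids with stepsizes at most $H$. Every scheme whose order on all grids exceeds two satisfies

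$$
\varepsilon_1(H)=o(H),\qquad \varepsilon_2(H)=o(H^2). \tag{9}
$$

The next theorem shows that the coupling between steps cannot contribute to these conditions. The classical stage order barrier then applies to $G$.

**Theorem 4.1.** *Let a scheme (2) satisfy (4) and (9). Then*

$$
G\mathbb 1=c,\quad 2Gc=c^2,\qquad G^\dagger\mathbb 1=\mathbb 1-c,\quad 2G^\dagger(\mathbb 1-c)=(\mathbb 1-c)^2. \tag{10}
$$

*Moreover, $\gamma_{11}=\gamma_{ss}=0$, $c_1=0$, $c_s=1$, and $\limsup_{H\to0}\varepsilon_3(H)/H^3>0$.*

**Proof.** Fix $N\ge2$ and put $H=T/(N-1)$. Take $h_0=h_N=\eta$ and equal inner steps, and let $\eta\to0$. By (4), both $h_0G_{10}$ and $h_NG_{N,N-1}$ tend to zero. For test problem $j$, equations (2) and (7) give

$$
Y_1\to jH^jGc^{j-1},\qquad P_{N-1}\to jH^jG^\dagger(\mathbb 1-c)^{j-1}.
$$

The exact values tend to $H^jc^j$ and $H^j(\mathbb 1-c)^j$. Hence

$$
\varepsilon_j(H)\ge H^j\max\big\{\|jGc^{j-1}-c^j\|_\infty,\ \|jG^\dagger(\mathbb 1-c)^{j-1}-(\mathbb 1-c)^j\|_\infty\big\}. \tag{11}
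$$

Letting $N\to\infty$ and using (9) proves (10).

The first row of $G$ gives $\gamma_{11}=c_1$ and $2\gamma_{11}c_1=c_1^2$, so both numbers vanish. In the same way, the last row of the upper triangular matrix $G^\dagger$ gives $\gamma_{ss}=1-c_s=0$.

Let $i$ be the first index with $c_i\ne0$. Then $\gamma_{ii}=c_i/2$, and entry $i$ of $3Gc^2-c^3$ equals $c_i^3/2\neq0$. The last assertion follows from (11). $\square$

A Peer triplet of local order $q\ge3$ is exact for quadratic polynomials, so $\varepsilon_1=\varepsilon_2=0$. Since $G=A^{-1}K$ is nonsingular, the triplet must violate (4). Some restriction of the grids is therefore unavoidable in [1].

### 4.2 The number of implicit stages

From now on the nodes lie in $[0,1]$, as they do for both triplets of [1]. The grids in the last proof show that this is necessary if all points $t_{ni}$ are to lie in $[0,T]$.

**Lemma 4.1.** *If (10) holds and $c\in[0,1]^s$, then*

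$$
R(z)=\sum_{k=0}^4\frac{z^k}{k!}+r_5z^5+O(z^6),\qquad
r_5=\frac14\sum_{i=1}^sb_ic_i^2(1-c_i)^2\in\Big[\frac1{144},\frac1{96}\Big]. \tag{12}
$$

**Proof.** The matrix $G^\dagger$ is the adjoint of $G$ for $\langle x,\tilde x\rangle=x^{\mathsf T}K\tilde x$. Put $m_k=b^{\mathsf T}c^k$. We evaluate $\langle\mathbb 1,G\mathbb 1\rangle$, $\langle\mathbb 1,Gc\rangle$ and $\langle\mathbb 1-c,Gc\rangle$ once with $G$ and once with $G^\dagger$. This gives

$$
m_1=1-m_1,\qquad \tfrac12m_2=m_1-m_2,\qquad m_2-m_3=m_1-2m_2+m_3,
$$

so $m_k=1/(k+1)$ for $k\le3$.

For $i,j\le2$, the coefficient of $z^{i+j+1}$ in $R$ is
$$\langle(G^\dagger)^i\mathbb 1,G^j\mathbb 1\rangle=\frac{\langle(\mathbb 1-c)^i,c^j\rangle}{i!\,j!}.$$
This yields the expansion. The numbers $c_i(1-c_i)$ lie in $[0,\frac14]$ and have weighted mean $\frac16$. The weighted mean of their squares therefore lies between $\frac1{36}$ and $\frac1{24}$. $\square$

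This narrow range of $r_5$ conflicts with A-stability when there are few real poles.

**Lemma 4.2.** *Let $\mathcal Q(z)=\prod_{i=1}^4(1-\gamma_iz)$ with all $\gamma_i\ge0$, and let $\mathcal P$ be a real polynomial of degree at most three. Suppose that $\mathcal P/\mathcal Q$ has an expansion as in (12) with some $r_5\in[\frac1{144},\frac1{96}]$. Then $|\mathcal P(\mathrm i\xi)|>|\mathcal Q(\mathrm i\xi)|$ for some real $\xi$.*

**Proof.** Assume the contrary. Let $E_1,\dots,E_4$ be the elementary symmetric functions of the numbers $w_i=6\gamma_i$. Put $\pi(w)=\prod_i(w-w_i)$ and

$$
x=E_1-3,\qquad a=432r_5-3\in[0,\tfrac32],\qquad d=E_4/6\ge0.
$$

The coefficients of $z^4$ and $z^5$ in $\mathcal P(6z)$ vanish, which means

$$
54-36E_1+18E_2-6E_3+E_4=0,\qquad 54+18a-54E_1+36E_2-18E_3+6E_4=0.
$$

Solving these equations gives

$$
E_2=3+3x+a+d,\qquad E_3=3x+3a+4d.
$$

The coefficient of $z^3$ in $\mathcal P(6z)$ is then $6(a+d)-E_3$.

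The polynomial $|\mathcal Q(6\mathrm i\xi)|^2-|\mathcal P(6\mathrm i\xi)|^2$ is even, nonnegative and $O(\xi^5)$. So its coefficient of $\xi^6$,

$$
E_3^2-2E_2E_4-\big(6(a+d)-E_3\big)^2=36(ax-d),
$$

is nonnegative. Thus

$$
0\le d\le ax. \tag{13}
$$

If $a=0$, then $\pi(w)=w(w-x)(w^2-3w+3)$ has non-real zeros. Hence $a>0$ and $x\ge0$.

Since the $w_i$ are real, Newton's inequalities $3E_1^2\ge8E_2$ and $3E_3^2\ge8E_2E_4$ hold. They read

$$
a+d\le\tfrac38(x-1)^2,\qquad d\le\phi(a):=\frac{9(x+a)^2}{8(6+3x-a)}. \tag{14}
$$

Also, $E_2^2-3E_1E_3+12E_4$ is half the sum of $(w_i-w_j)^2(w_k-w_l)^2$ over the three pairings of the indices. Therefore

$$
\mathcal I(a,d):=9(1-x)-(21+3x)a+(42-6x)d+(a+d)^2\ge0. \tag{15}
$$

We obtain a contradiction in each of three ranges of $x$.

a) Let $0\le x\le1$. Then $\pi(3)=9(3-x)+3d>0$. The $w_i$ are nonnegative with sum at most four, so at most one of them is $\ge3$. Since $\pi(3)>0$, none is. The inequality of arithmetic and geometric means gives

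$$
9(3-x)\le\pi(3)\le\Big(\frac{9-x}4\Big)^4.
$$

The right side is convex in $x$, and it is smaller than the left side at $x=0$ and $x=1$. This is a contradiction.

b) Let $1<x<3$ and $S=a+d$. By (13), $d\le xS/(1+x)$. Hence

$$
\mathcal I=9(1-x)-(21+3x)S+(63-3x)d+S^2\le9(1-x)+\frac{39x-21-6x^2}{1+x}\,S+S^2.
$$

The fraction is positive. Inserting the first bound of (14) yields

$$
\mathcal I\le\frac{9(x-1)(x-3)\big(128-(5-x)^3\big)}{64(1+x)}<0,
$$

contrary to (15).

c) Let $x\ge3$. The function $\phi$ is convex on $[0,\frac32]$, with $\phi(\frac38)<\frac38x$ and $\phi(\frac32)=\frac38x+\frac9{16}$. We use (13) for $a\le\frac38$ and the second bound of (14) for $a\ge\frac38$. It follows that $(a,d)$ lies in the convex hull of

$$
(0,0),\qquad(\tfrac32,0),\qquad(\tfrac32,\tfrac38x+\tfrac9{16}),\qquad(\tfrac38,\tfrac38x),
$$

and differs from the last point. At these points the convex function $\mathcal I$ has the values

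$$
9(1-x),\qquad-\tfrac{27}4(3+2x),\qquad\tfrac{27}{256}(51+4x-20x^2),\qquad\tfrac{27}{64}(3-x)(1+5x).
$$

The first three are negative and the last is nonpositive. So $\mathcal I(a,d)<0$, again contrary to (15). $\square$

**Theorem 4.2.** *Let a scheme (2) with nodes in $[0,1]$ satisfy (4) and (9). If it is A-stable on all grids, it has at least four implicit stages. If it is L-stable on all grids, it has at least five. Both bounds hold for any number of explicit stages.*

**Proof.** Apply the scheme to $y'=\lambda y$ with the stepsizes $\eta,\,T-2\eta,\,\eta$, where $I-\lambda TG$ is nonsingular. As $\eta\to0$, condition (4) shows successively that $Y_0\to\mathbb 1$, that $Y_1\to\mathcal R(\lambda T)\mathbb 1$, and that $Y_2$ stays bounded. Hence $y_h(T)\to R(\lambda T)$.

A-stability on all grids therefore implies $|R|\le1$ in the left half-plane, and L-stability also implies $R(\infty)=0$. In lowest terms, the denominator of $R$ is then a product of factors $1-\gamma_{ii}z$ with $\gamma_{ii}>0$.

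Suppose there are at most three factors in the A-stable case, or at most four in the L-stable case. Then the numerator has degree at most three. By Theorem 4.1 and Lemma 4.1, the expansion (12) holds. This contradicts Lemma 4.2, where missing factors correspond to $\gamma_i=0$. $\square$

## 5 Two flip-symmetric one-step methods

### 5.1 Design conditions

We look for one-step methods (3) with

$$
G\mathbb 1=c,\qquad2Gc=c^2,\qquad\gamma_{11}=\gamma_{ss}=0,\qquad\gamma_{ii}>0\quad(1<i<s). \tag{16}
$$

From the pulcherrima triplet of [1, 2] we adopt flip symmetry,

$$
\Pi c=\mathbb 1-c,\qquad\Pi K\Pi=K,\qquad\Pi G\Pi=G^\dagger. \tag{17}
$$

The last condition says that $KG$ is symmetric about its antidiagonal. Under (17), the adjoint recursion (8) is the method (3) on the reflected grid, with the stages in reverse order. In particular, (16) and (17) imply (10).

The explicit last stage causes a difficulty for stiff problems. Since $zb^{\mathsf T}\mathcal R(z)e_s=zb_s$, stage defects can be amplified without bound, so AS-stability [11] is impossible. However, a smooth solution takes equal values at equal nodes. We therefore repeat nodes so that the unbounded terms cancel. Precisely, we require a vector $v$ with

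$$
v_1=1,\qquad Gv=0,\qquad v^{\mathsf T}K\Pi v=0,\qquad\sum_{i:\,c_i=\theta}b_iv_i=0\ \text{ for every }\theta. \tag{18}
$$

**Lemma 5.1.** *Under (16)–(18), the functions*

$$
\mathcal R(z),\qquad zb^{\mathsf T}\mathcal R(z)G,\qquad zb^{\mathsf T}\mathcal R(z)\varphi(c)
$$

*are bounded for $\operatorname{Re}z\le0$, where $\varphi:\mathbb R\to\mathbb R$ is any fixed function. In particular, $R$ is bounded there.*

**Proof.** The eigenvalue zero of $G$ has algebraic multiplicity two and the independent eigenvectors $v$ and $e_s$. All other eigenvalues are positive. So $\mathcal R$ is bounded, and so is $z\mathcal RG=\mathcal R-I$.

By (17), $G^{\mathsf T}K\Pi v=K\Pi Gv=0$. The last entry of $K\Pi v$ is $b_s\neq0$, so $e_1$ and $K\Pi v$ span the kernel of $G^{\mathsf T}$. Both are orthogonal to $\mathbb 1-v$ by (18). Hence $\mathbb 1=v+G\tilde v$ for some $\tilde v$, and

$$
\mathcal R(z)\mathbb 1=v+z^{-1}(\mathcal R(z)-I)\tilde v=v+O(1/z),\qquad z\to\infty.
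$$

Flip symmetry gives $\mathcal R^{\mathsf T}b=K\Pi\mathcal R\mathbb 1$. Therefore

$$
b^{\mathsf T}\mathcal R(z)\varphi(c)=v^{\mathsf T}K\varphi(\mathbb 1-c)+O(1/z).
$$

The first term vanishes by the last condition in (18). $\square$

Both methods below use only the node values $0,\frac12,1$, with total weight $\frac23$ at $\frac12$. Thus $r_5=\frac1{96}$. Write $R=\mathcal P/\mathcal Q$ with $\mathcal Q(z)=\det(I-zG)$. By Lemma 5.1, $\deg\mathcal P\le s-2$. Since $s\le7$, we obtain $\mathcal P$ by multiplying $\mathcal Q$ with the expansion (12) and truncating.

The names of the methods follow the pattern of [1]: adjoint Runge–Kutta method, number of implicit stages, orders for state and adjoint, and type of stability.

### 5.2 The A-stable method `AR4o33A`

With $\rho=\sqrt2$, let

$$
c^{\mathsf T}=\big(0,1,\tfrac12,\tfrac12,0,1\big),\qquad b^{\mathsf T}=\tfrac1{12}(1,1,4,4,1,1),
$$

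$$
G=\frac18\begin{pmatrix}
0&&&&&\\
4&4&&&&\\
3-\rho&1-\rho&2\rho&&&\\
3-3\rho&1-3\rho&4\rho&2\rho&&\\
8\rho-8&8\rho-4&4-12\rho&4-4\rho&4&\\
8\rho-12&8\rho-8&12-12\rho&12-4\rho&4&0
\end{pmatrix}.
$$

Substitution verifies (16)–(18) with $v^{\mathsf T}=(1,-1,-\frac\rho2,\frac\rho2,-1,1)$. The stability function is

$$
R(z)=\frac{1-\frac\rho2z-\frac18z^2+\frac{3\rho-2}{24}z^3+\frac{4\rho-3}{96}z^4}{(1-\frac12z)^2(1-\frac\rho4z)^2},\qquad R(\infty)=\frac{4\rho}3-1\approx0.886,
$$

and

$$
|\mathcal Q(\mathrm i\xi)|^2-|\mathcal P(\mathrm i\xi)|^2=\frac{3\rho-2}{288}\,\xi^6+\frac{3\rho-4}{1152}\,\xi^8. \tag{19}
$$

### 5.3 The L-stable method `AR5o33L`

Let

$$
c^{\mathsf T}=\big(0,\tfrac12,1,\tfrac12,0,\tfrac12,1\big),\qquad b^{\mathsf T}=\tfrac1{54}(3,10,6,16,6,10,3),
$$

$$
G=\begin{pmatrix}
0&&&&&&\\[1mm]
\frac14&\frac14&&&&&\\[1mm]
\frac13&\frac13&\frac13&&&&\\[1mm]
\frac1{36}&\frac14&-\frac29&\frac49&&&\\[1mm]
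\frac7{54}&-\frac13&\frac{25}{54}&-\frac{16}{27}&\frac13&&\\[1mm]
-\frac3{20}&0&-\frac15&\frac25&\frac15&\frac14&\\[1mm]
-\frac{11}{27}&-\frac12&\frac7{27}&\frac4{27}&\frac23&\frac56&0
\end{pmatrix}.
$$

Here (16)–(18) hold with $v^{\mathsf T}=(1,-1,0,\frac12,-\frac12,\frac15,0)$. We get

$$
R(z)=\frac{1-\frac{11}{18}z-\frac{37}{432}z^2+\frac{83}{1296}z^3+\frac{35}{2592}z^4}{(1-\frac14z)^2(1-\frac13z)^2(1-\frac49z)},\qquad R(\infty)=0,
$$

and

$$
|\mathcal Q(\mathrm i\xi)|^2-|\mathcal P(\mathrm i\xi)|^2=\frac{73}{15552}\,\xi^6+\frac{2299}{2592^2}\,\xi^8+\frac1{324^2}\,\xi^{10}. \tag{20}
$$

**Theorem 5.1.** *Both methods satisfy (4), $\varepsilon_1=\varepsilon_2=0$ and $\varepsilon_3(H)=O(H^3)$. On all grids, `AR4o33A` is A-stable with four implicit stages, and `AR5o33L` is L-stable with five. Hence the bounds of Theorems 4.1 and 4.2 are sharp.*

**Proof.** Condition (4) holds for every one-step method. The weights integrate cubic polynomials exactly, so the grid values $y_n,p_n$ are exact for the three test problems. By (10), the stage errors vanish for $j\le2$ and are $O(h_n^3)$ for $j=3$.

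All poles of $R$ are positive, and all coefficients in (19) and (20) are positive. The maximum principle gives $|R(z)|\le1$ for $\operatorname{Re}z\le0$. For the test equation, $|y_h(T)|=\prod_n|R(h_n\lambda)|\le|R(H\lambda)|$, which proves the stability assertions. $\square$

Table 1 compares the methods with the standard steps of [1]. For the new methods, the error constant is $err_3=\|\beta_3\|_\infty$ with $\beta_3=\frac16(c^3-3Gc^2)$. This is the definition used in [1] for the starting step.

| method | implicit / explicit stages | stepsize ratios | angle | amplification at $\infty$ | coupled boundary steps | $err_3$ |
|---|---|---|---|---|---|---|
| `AP4o33vgi` [1] | 4 / 0 | $[0.57,2.10]$ | $61.59^\circ$ | 0 | yes | 0.0098 |
| `AP4o33vsi` [1] | 4 / 0 | $[0.65,1.80]$ | $83.74^\circ$ | 0 | yes | 0.051 |
| `AR4o33A` | 4 / 2 | all | $90^\circ$ | 0.886 | no | 0.229 |
| `AR5o33L` | 5 / 2 | all | $90^\circ$ | 0 | no | 0.116 |

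*Table 1: Comparison with the Peer triplets of [1].*

**Remark 5.1.** Conditions (10) are Butcher's simplifying assumptions $C(2)$ and $D(2)$, and the proof of Lemma 4.1 gives $B(4)$. So both methods have classical order four [7, Section IV.5]. A fourth-order method with $D(1)$ also satisfies the additional fourth-order conditions for optimal control [6, Theorem 3.2]. The barrier in Theorem 4.1 concerns the stage values, which determine the discrete controls.

## 6 Global error estimates

In this section, the method is either of the two above. The stiff part is a constant matrix $J\in\mathbb R^{m\times m}$ whose numerical range lies in a sector

$$
\Sigma_\alpha=\{z\ne0:|\arg(-z)|\le\alpha\}\cup\{0\},\qquad\alpha<\pi/2. \tag{21}
$$

We use the theorem of Crouzeix and Palencia [13]: for a rational function $\chi$ without poles in the numerical range of $J$, the norm $\|\chi(J)\|$ is at most $1+\sqrt2$ times the maximum of $|\chi|$ on that range.

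Values of exact solutions at the points $t_{ni}$ are written in boldface. For $y\in C^4[0,T]$, let

$$
[y]:=\max_{[0,T]}\|y'''\|+\int_0^T\|y^{(4)}\|\,dt.
$$

### 6.1 The linear estimate

The following proof uses a summation argument of the kind found in [11], adapted to arbitrary grids. Lemma 5.1 takes the place of AS-stability.

**Lemma 6.1.** *Let $y\in C^4[0,T]$. Apply (3) with $y_0=y(0)$ and*

$$
F_{ni}=J\big(Y_{ni}-y(t_{ni})\big)+y'(t_{ni})+D_{ni},
$$

*where the vectors $D_{ni}$ are arbitrary. On every grid there is a unique solution, and*

$$
\max_{n,i}\big\{\|y_n-y(t_n)\|,\ \|Y_{ni}-y(t_{ni})\|\big\}\le C_0\Big(H^3[y]+T\max_{n,i}\|D_{ni}\|\Big). \tag{22}
$$

*The constant $C_0$ depends only on the method and $\alpha$. For $J=0$, the term $H^3[y]$ may be replaced by*

$$
\max_nh_n^3\max_{[t_n,t_{n+1}]}\big(\|y'''\|+T\|y^{(4)}\|\big). \tag{23}
$$

**Proof.** All matrices $I-h_n\gamma_{ii}J$ are nonsingular by (21). Put $Z_n=h_nJ$, and define the defects

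$$
\tau_n=\mathbf y_n-\mathbb 1\otimes y(t_n)-h_nG\mathbf y_n',\qquad
\hat\tau_n=y(t_{n+1})-y(t_n)-h_nb^{\mathsf T}\mathbf y_n'.
$$

The errors $\check Y_n=Y_n-\mathbf y_n$ and $\check y_n=y_n-y(t_n)$ satisfy

$$
\begin{aligned}
\check Y_n&=\mathcal R(Z_n)\big(\mathbb 1\otimes\check y_n+h_nGD_n-\tau_n\big),\\
\check y_{n+1}&=R(Z_n)\check y_n+h_nb^{\mathsf T}\mathcal R(Z_n)D_n-Z_nb^{\mathsf T}\mathcal R(Z_n)\tau_n-\hat\tau_n.
\end{aligned}\tag{24}
$$

On $[t_n,t_{n+1}]$, split $y$ into its cubic Taylor polynomial at $t_n$ and a remainder $r$. Then $\|r\|$ and $h_n\|r'\|$ are bounded by $\mu_n:=h_n^3\int_{t_n}^{t_{n+1}}\|y^{(4)}\|\,dt$, and

$$
\tau_n=h_n^3\beta_3\otimes y'''(t_n)+\mathbf r_n-h_nG\mathbf r_n',\qquad\|\hat\tau_n\|\le2\mu_n.
$$

We have $\mathbf r_n=\sum_{\theta\in\{0,1/2,1\}}\varphi_\theta(c)\otimes r(t_n+\theta h_n)$, where $\varphi_\theta$ is the indicator function of $\theta$. So Lemma 5.1 applies to every term of $\tau_n$. With $\psi(z):=zb^{\mathsf T}\mathcal R(z)\beta_3$, we obtain

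$$
\check y_{n+1}=R(Z_n)\check y_n-h_n^3\psi(Z_n)y'''(t_n)+\zeta_n,\qquad
\|\zeta_n\|\le C\big(\mu_n+h_n\max_i\|D_{ni}\|\big).
$$

Any product of the matrices $R(Z_j)$ is a single rational function of $J$, bounded by one on $\Sigma_\alpha$. Its norm is at most $1+\sqrt2$. The total contribution of the $\zeta_n$ is therefore covered by (22).

It remains to sum the terms containing $\psi$. By Lemma 5.1 and $\psi(0)=0$, we have $|\psi(z)|\le C\min\{|z|,1\}$ on $\Sigma_\alpha$. Moreover, $R(z)=1+z+O(z^2)$, $|R|<1$ in the open left half-plane, and $|R(\infty)|<1$. Together these facts give

$$
|\psi(z)|\le C\big(1-|R(z)|\big),\qquad z\in\Sigma_\alpha.
$$

Hence the functions

$$
\Psi_{ln}(\lambda):=\sum_{k=l}^nh_k^3\psi(h_k\lambda)\prod_{j=k+1}^nR(h_j\lambda)
$$

are bounded on $\Sigma_\alpha$ by a telescoping sum:

$$
|\Psi_{ln}(\lambda)|\le CH^3\sum_{k=l}^n\big(1-|R(h_k\lambda)|\big)\prod_{j=k+1}^n|R(h_j\lambda)|\le CH^3.
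$$

Up to sign, the remaining contribution to $\check y_{n+1}$ equals

$$
\Psi_{0n}(J)y'''(0)+\sum_{l=1}^n\Psi_{ln}(J)\big(y'''(t_l)-y'''(t_{l-1})\big).
$$

Its norm is at most $CH^3[y]$.

The stage errors now follow from the first equation in (24), since $\|\tau_n\|\le Ch_n^3\max_{[t_n,t_{n+1}]}\|y'''\|$ by (16). For $J=0$, the terms containing $\psi$ vanish, which gives (23). $\square$

By flip symmetry, the lemma also holds for the adjoint recursion (8), with $J^{\mathsf T}$ in place of $J$.

### 6.2 Semilinear problems

Let $f(y,u)=Jy+g(y,u)$, and let $(y^\star,p^\star,u^\star)$ solve the optimality system. We assume control uniqueness [5] in the following form. On a closed tube of radius $\delta_0$ around $(y^\star,p^\star)$, there is a map $u(y,p)$ that solves the last condition in (6) and satisfies $u^\star=u(y^\star,p^\star)$. The functions

$$
u(y,p),\qquad g^Y(y,p):=g(y,u(y,p)),\qquad g^P(y,p):=\nabla_yg(y,u(y,p))^{\mathsf T}p
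$$

have Lipschitz constant $\Lambda$ there. Distances are measured by $\max\{\|y\|,\|p\|\}$.

**Theorem 6.1.** *In addition to these assumptions and (21), let $\mathcal C$ be linear, $y^\star,p^\star\in C^4[0,T]$, and $C_0T\Lambda\le\frac12$. Consider any grid with*

$$
\delta:=2C_0H^3\max\{[y^\star],[p^\star]\}\le\delta_0.
$$

*Then the discrete optimality system has exactly one solution with $U_{ni}=u(Y_{ni},P_{ni})$ whose stages are within $\delta_0$ of the exact values. It satisfies*

$$
\|Y_{ni}-y^\star(t_{ni})\|\le\delta,\qquad\|P_{ni}-p^\star(t_{ni})\|\le\delta,\qquad\|U_{ni}-u^\star(t_{ni})\|\le\Lambda\delta.
$$

*For $J=0$, the quantities $H^3[\,\cdot\,]$ may be replaced by (23).*

**Proof.** Take stage values $(Y,P)$ within $\delta_0$ of $(\mathbf y,\mathbf p)$. Freeze the sources $g^Y(Y_{ni},P_{ni})$ and $g^P(Y_{ni},P_{ni})$, and solve the resulting linear recursions (3) and (8). Their initial and terminal values are exact, because $\mathcal C$ is linear. This defines a map of the stage values whose fixed points are the solutions in question.

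Lemma 6.1 with $y=0$ shows that this map has Lipschitz constant $C_0T\Lambda\le\frac12$. With $D=0$, it shows that $(\mathbf y,\mathbf p)$ is moved by at most $\delta/2$. The contraction principle gives a unique fixed point in the $\delta_0$-ball, at distance at most $\delta$ from its center. The bound for $U$ follows from the Lipschitz condition. $\square$

For $J=0$, this is a localized bound of the type in [1, Theorem 6.1]. It holds on adapted grids without any smoothing or bound on the stepsize ratios.

### 6.3 Linear-quadratic boundary control

In boundary control, $\Lambda$ grows under spatial refinement, so Theorem 6.1 does not apply uniformly. For $\omega_1,\omega_2\ge0$, consider instead

$$
\begin{aligned}
&\text{minimize }\ \frac{\omega_1}2\|y(T)-\hat y\|^2+\frac12\int_0^T\big(\omega_2\|y-y_d\|^2+\|u\|^2\big)\,dt\\
&\text{subject to }\ y'=Jy+Lu,\quad u(t)\in U_{ad},\quad y(0)=y_0.
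\end{aligned}\tag{25}
$$

After transformation to Mayer form, the integral is discretized by the inner product

$$
\langle X,\tilde X\rangle_h=\sum_{n,i}h_nb_iX_{ni}^{\mathsf T}\tilde X_{ni},
$$

whose norm we denote by $\|\cdot\|_h$. The adjoint equation shows that

$$
q^\star:=(I-J^{\mathsf T})p^\star=p^\star+(p^\star)'+\omega_2(y^\star-y_d).
$$

So $[q^\star]$ involves only time derivatives of the solution and the data.

**Theorem 6.2.** *Let $J$ satisfy (21), and let the solution of (25) have $y^\star,p^\star\in C^4[0,T]$. On every grid, the discrete problem has a unique minimizer. Its error $\mathcal E$, defined by*

$$
\mathcal E^2:=\|U-\mathbf u\|_h^2+\omega_2\|Y-\mathbf y\|_h^2+\omega_1\|y_h(T)-y^\star(T)\|^2,
$$

*satisfies*

$$
\mathcal E\le C_0H^3\Big(\sqrt{\omega_1+\omega_2T}\;[y^\star]+\sqrt T\,\|(I-J)^{-1}L\|\;[q^\star]\Big). \tag{26}
$$

**Proof.** We use the standard convexity argument, see for example [14]. The weights are positive, so the discrete objective is strictly convex and coercive in $U$. This gives the unique minimizer.

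Put $\check U=U-\mathbf u$, $\check Y=Y-\mathbf y$ and $\check y=y_h(T)-y^\star(T)$. Adding the discrete and the continuous variational inequalities gives

$$
\|\check U\|_h^2\le-\langle L^{\mathsf T}(P-\mathbf p),\check U\rangle_h. \tag{27}
$$

Let $\tilde Y$ and $\tilde y_h(T)$ be the discrete state for the control $\mathbf u$. Let $\tilde P$ be the discrete adjoint with the exact source $\omega_2(\mathbf y-\mathbf y_d)$ and the terminal value $p^\star(T)$.

Since $KG^\dagger=G^{\mathsf T}K$, any solutions of (3) and (8) satisfy the well-known identity [15]

$$
p_{n+1}^{\mathsf T}y_{n+1}-p_n^{\mathsf T}y_n=h_n\sum_ib_i\big(P_{ni}^{\mathsf T}F_{ni}-\Phi_{ni}^{\mathsf T}Y_{ni}\big).
$$

We apply it to $Y-\tilde Y$ and $P-\tilde P$ and sum over $n$. The terms containing $J$ cancel, leaving

$$
\langle L^{\mathsf T}(P-\tilde P),\check U\rangle_h=\omega_2\langle\check Y,Y-\tilde Y\rangle_h+\omega_1\check y^{\mathsf T}\big(y_h(T)-\tilde y_h(T)\big).
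$$

Together with (27), this yields

$$
\mathcal E^2\le-\langle L^{\mathsf T}(\tilde P-\mathbf p),\check U\rangle_h+\omega_2\langle\check Y,\tilde Y-\mathbf y\rangle_h+\omega_1\check y^{\mathsf T}\big(\tilde y_h(T)-y^\star(T)\big).
$$

By the Cauchy–Schwarz inequality,

$$
\mathcal E^2\le\|L^{\mathsf T}(\tilde P-\mathbf p)\|_h^2+\omega_2\|\tilde Y-\mathbf y\|_h^2+\omega_1\|\tilde y_h(T)-y^\star(T)\|^2.
$$

Lemma 6.1 bounds the last two terms. For the first, note that $I-J^{\mathsf T}$ commutes with the linear adjoint recursion. Hence $(I-J^{\mathsf T})(\tilde P-\mathbf p)$ is the error in Lemma 6.1 for the exact solution $q^\star$. Therefore

$$
\|L^{\mathsf T}(\tilde P_{ni}-p^\star(t_{ni}))\|\le\|(I-J)^{-1}L\|\,C_0H^3[q^\star],
$$

and (26) follows. $\square$

**Remark 6.1.** For the Dirichlet-controlled heat equation in [1, Section 8.1], the matrix $J$ is symmetric negative definite and the input vector is $2m^2e_m=-J\mathbb 1$. Scale the state by $m^{-1/2}$, so that the Euclidean norm becomes the discrete $L^2$-norm. Then $L=-m^{-1/2}J\mathbb 1$, and

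$$
\|L\|=2m^{3/2},\qquad\|(I-J)^{-1}L\|\le1.
$$

For fixed $\omega_1,\omega_2$, the bound (26) is thus uniform in $m$ whenever $[y^\star]$ and $[q^\star]$ are bounded uniformly in $m$. The time derivatives of the boundary values need not vanish. Initial layers caused by incompatible data are not covered uniformly.

## 7 Conclusion

We considered schemes with positive weights, nodes in $[0,1]$ and a fixed triangular stage matrix in the inner steps. If they are stable for all stepsize ratios, the best order of their stage values is three. At this order, the least number of implicit stages is four for A-stability and five for L-stability. Coupling to earlier steps improves none of these numbers.

The optimal values are attained by two flip-symmetric one-step methods. Their repeated nodes compensate for the unavoidable explicit last stage. Under the assumptions of Section 6, they keep order three for a constant sectorial stiff part, including Dirichlet boundary control.

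The triplets of [1] retain smaller error constants and damp all stages in the stiff limit, whereas the stages of the new methods only remain bounded. Reducing these constants at the minimal number of implicit stages remains open.
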